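# Linearly Many Collocation Points Suffice for Physics-Informed DeepONets on Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the number of collocation points needed for physics-informed training of a DeepONet with a fixed trunk. The equation may be any stable PDE that has regular solutions and is polynomial in the unknown and its derivatives. The $p$ trunk functions are arbitrary, and the network outputs have bounded derivatives. We construct $O_\varepsilon(p)$ weighted points on which training is as good, up to a factor $1+\varepsilon$, as training on the exactly integrated residual. The same random design serves all such equations, all input distributions and all branch networks. The Monte Carlo term in the number of collocation points therefore disappears from the generalization error. The order $p$ is optimal, and independent sampling cannot attain it in general. The main tool is a nonlinear extension of the Batson–Spielman–Srivastava theorem: on every $p$-dimensional space of bounded functions, $O(p)$ nodes approximate the higher moments as well as the second.

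## 1. Introduction

A neural operator is trained once and then solves a whole family of partial differential equations (PDEs). For the problem
$$\mathcal Lu=f\ \text{ in }\Omega=[0,1]^d,\qquad u=0\ \text{ on }\partial\Omega,$$
the DeepONet of Lu et al. (2021) represents the solution operator as
$$\mathcal G(f;\theta)(y)=\sum_{i=1}^p\underbrace{\mathcal B_i(\mathcal Df;\theta)}_{\text{branch}}\ \underbrace{\mathcal T_i(y)}_{\text{trunk}},$$
where $\mathcal Df$ is a finite encoding of $f$. Physics-informed training (Wang et al., 2021) needs no labelled solutions. It minimizes the squared residual over $M$ input functions and $P$ collocation points shared by all inputs.

For polynomial $\mathcal L$, Yang (2024, Theorem 2) bounds the resulting generalization gap by a multiple of
$$\sqrt D\,\Big(\frac{\log P}{\sqrt P}+\frac{\log M}{\sqrt M}\Big),\tag{1}$$
where $D$ is a pseudo-dimension bound for the branch and trunk together. That paper notes that (1) is not optimal in the choice of sampling points, and leaves its improvement open. It also recommends a large branch and a simple trunk, such as a proper orthogonal decomposition (POD) basis. For such networks (1) is costly: $P$ must grow with the size of the branch and with the inverse square of the target loss.

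**Q1:** With a fixed trunk, how many collocation points does a nonlinear PDE require?

We show that the answer is $\Theta(p)$, the same order as in linear least squares. The constant does not depend on the trunk functions, on the branch, or on how small the attainable loss is. The points are chosen before the equation and the inputs are known.

**Q2:** What remains of the generalization error once the points are chosen well?

Only the sampling of inputs leaves an additive error. For a ReLU branch with $N_B$ parameters and depth $L_B$, and with $P=O_\varepsilon(p)$, the population loss $L_D$ of the trained network satisfies
$$\mathbb E L_D(\theta_S)\le(1+\varepsilon)\inf_\theta L_D(\theta)+C_\varepsilon\frac{N_BL_B\log N_B\,\log M}{M}.$$

These results use stability and regularity of the equation and a fixed trunk, which (1) does not need. We show that the statement fails for trainable trunks. We do not give a fast algorithm for producing the points.

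### 1.1 Contributions and Organization of the Paper

Section 2 fixes the setting. Section 3 states the main result (Theorem 1) and reduces it to a sparsification theorem for nonlinear integrands (Theorem 2). Section 4 proves optimality. Section 5 gives the generalization bound (Theorem 3). The longer proofs are in the appendices.

### 1.2 Related works

**Operator learning.** De Ryck and Mishra (2022) and Yang (2024) analyse physics-informed operator networks, and Yang et al. (2026) treat supervised Sobolev training. Fixed POD trunks appear in Lu et al. (2022). Qiu et al. (2026) prove residual–error equivalence for several nonlinear equations and train reduced basis operators, with finite element assembly kept inside the training loop. Empirical interpolation (Barrault et al., 2004) reduces such costs, and Eivazi and Wessels (2026) apply it to a physics-informed loss. It relies on a low-dimensional approximation of the nonlinear term itself, which we do not require.

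**Optimal sampling.** Linear least squares in dimension $p$ is quasi-optimal with $O(p\log p)$ independent samples (Cohen and Migliorati, 2017), and with $O(p)$ dependent ones (Chen and Price, 2019; Dolbeault and Cohen, 2022). Linghu and Wang (2026) study sampling of this kind for linear PDEs. The closest nonlinear result we know is that of Gajjar et al. (2024). For a Lipschitz function of one linear form, they obtain a constant-factor guarantee with an additive term from $O(p\log^3p)$ samples, without assuming stability. Our integrands depend on all derivatives up to order two, our factor is $1+\varepsilon$, and there is no logarithm.

**Sparsification.** Batson et al. (2012) proved that sums of squares of linear forms have sparsifiers of linear size. Linear size was recently obtained for $\ell_1$ norms (Reis and Rothvoss, 2026) and for exponents in $(0,2]$ (arXiv:2612.13781). Jambulapati et al. (2024) treat generalized linear models with logarithmic losses. Theorem 2 allows sign-changing, nonhomogeneous integrands, and covers moments of every degree.

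We follow the repeated partial colouring scheme of Reis and Rothvoss (2020). Lemma 2 is a randomized form of the argument of Gluskin (1989) and Giannopoulos (1997). The telescoping in Lemma 4 is modelled on the interpolation approach to chaining of van Handel (2018); a penalized multiscale functional also appears in arXiv:2612.13781. The expansion in Lemma 3 is, to our knowledge, new.

## 2. Preliminaries

### 2.1 Notations

**1.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Derivatives of functions on $\mathbb R^k$ are measured as multilinear forms. The standard Gaussian measure is $\gamma$.

**2.** The *jet* of $v$ is $Jv=(D^\alpha v)_{|\alpha|\le2}$, with values in $\mathbb R^k$. Thus $\|v\|_{H^2}=\|Jv\|_{L^2}$. We put $\|v\|_{2,\infty}=\sup_y|Jv(y)|$.

**3.** A *trunk* is a linearly independent family $\mathcal T_1,\dots,\mathcal T_p\in W^{2,\infty}(\Omega)$ vanishing on $\partial\Omega$, and $V$ is its span. We fix bounded Borel representatives of the $J\mathcal T_i$ and extend them linearly to $V$.

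**4.** A *design* in a cube $Q$ is a finite family of points $y_j\in Q$ with weights $w_j>0$. Its error on a function $\phi$ is
$$\mathcal E[\phi]=\sum_jw_j\phi(y_j)-\int_Q\phi\,dy .$$
A random design is *unbiased* if $\mathbb E\,\mathcal E[\phi]=0$ for every integrable Borel $\phi$.

**5.** The constant $C$ may change between lines. It is absolute in Theorem 2 and Appendices A.1–A.3. Elsewhere it depends only on $d$ and the constants $r,R,\kappa$ below.

### 2.2 Error components in physics-informed training

Let $\mathcal X\subset C(\Omega)$ be the set of inputs. Let $K\subset V$ be a nonempty compact set of admissible network outputs.

**Assumption 1.**

(i) *Polynomial:* $\mathcal Lu(y)=F(y,Ju(y))$, where $F(y,\cdot)$ is a polynomial of degree at most $r$. Its coefficients are bounded by $R$ and are $R$-Lipschitz in $y$.

(ii) *Regularity:* each $f\in\mathcal X$ has a solution $u_f$ whose jet is bounded by $R$ and is $R$-Lipschitz.

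(iii) *Boundedness:* $\|v\|_{2,\infty}\le R$ for $v\in K$.

(iv) *Stability:* $\|v-u_f\|_{H^2}\le\kappa\|\mathcal Lv-f\|_{L^2}$ for $v\in K$ and $f\in\mathcal X$.

These conditions parallel Assumptions 1 and 2 of Yang (2024), with solutions bounded in $W^{3,\infty}$. Condition (iii) takes the place of the bound on the residual imposed there. The operator may be nonlinear in the second derivatives, and no monotonicity is assumed. As a simple example, (iv) holds for $\mathcal Lu=-\Delta u+u^3$, because $h=v-u_f$ solves $-\Delta h+ch=\mathcal Lv-f$ with $0\le c\le3R^2$.

For one input, the exact loss and the collocation loss are
$$L(f,v)=\int_\Omega|\mathcal Lv-f|^2dy,\qquad \widehat L(f,v)=\sum_{j=1}^Pw_j|\mathcal Lv(y_j)-f(y_j)|^2 .$$
Let $\mu$ be a Borel probability measure on $\mathcal X$. Draw $f_1,\dots,f_M$ from $\mu$, independently of each other and of the design, and set
$$L_D(\theta)=\int L(f,\mathcal G(f;\theta))\,d\mu,\qquad L_S(\theta)=\frac1M\sum_{i=1}^M\widehat L(f_i,\mathcal G(f_i;\theta)).$$
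There are two sampling errors. Section 3 treats the replacement of $L$ by $\widehat L$, and Section 5 the replacement of $\mu$ by a sample.

## 3. Collocation Error

Training depends only on differences of losses, so these are what a design must preserve.

**Theorem 1.** *Fix $d,r,R,\kappa$ and $\varepsilon\in(0,1)$. Every trunk of size $p$ has an unbiased random design that always has*
$$P\le C\varepsilon^{-d-11}\,p$$
*points and has the following property. Let $(\mathcal L,\mathcal X,K)$ be any triple satisfying Assumption 1, and let $f\in\mathcal X$. Let $\Delta_f\ge0$ be the least number such that, for all $v,v'\in K$,*
$$\Big|\big[\widehat L(f,v)-\widehat L(f,v')\big]-\big[L(f,v)-L(f,v')\big]\Big|\le\varepsilon\big[L(f,v)+L(f,v')\big]+\Delta_f.\tag{2}$$
*Then:*

*(a) $\mathbb E\Delta_f\le\varepsilon\min_{v\in K}L(f,v)$.*

*(b) For every realization of the design, $\Delta_f\le C\varepsilon^{-1}\min_{v\in K}\|v-u_f\|_{2,\infty}^2$.*

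**Remark 1.** Inequality (2) holds on all of $K$, so it applies to every branch network at once. Part (b) is deterministic. Fix one realization with $\varepsilon=1/2$. Then, for all admissible equations and all inputs, every minimizer $\hat v$ of $\widehat L(f,\cdot)$ over $K$ satisfies
$$\|\hat v-u_f\|_{H^2}\le C\min_{v\in K}\|v-u_f\|_{2,\infty}.$$
Thus $O(p)$ points preserve the approximation rate of the trunk, even when that rate is exponential.

The proof consists of two reductions followed by a discrepancy estimate.

### 3.1 Collocation to cubature

We freeze coefficients on small cubes, whose number does not depend on $p$. The squared residual is then, up to a small error, a combination of monomials in the jet plus a cross term. The cross term appears because $u_f$ need not lie in $V$. The next theorem handles both.

Call $\psi:\mathbb R^k\to\mathbb R$ a *test function* if it is of one of two types:

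- *Quadratic:* $\psi$ is a quadratic form with $|\psi(t)|\le|t|^2$.
- *Flat:* $\psi\in C^3$ vanishes at $0$ together with its first two derivatives, and its derivatives of orders $1,2,3$ have norm at most $1$ everywhere.

**Theorem 2.** *Let $Q$ be a cube, $k\ge1$, and $\mathcal V$ a linear space of dimension at most $p$ of bounded Borel maps $Q\to\mathbb R^k$. Let $\psi_1,\dots,\psi_n$ be test functions and $\delta\in(0,1)$. There is an unbiased random design in $Q$, with at most $Cn\delta^{-11}p$ points, such that the following hold.*

*(a) For every realization, every $v\in\mathcal V$ and every $\psi\in\{\psi_1,\dots,\psi_n,|\cdot|^2\}$,*
$$|\mathcal E[\psi(v)]|\le\delta\|v\|_{L^2(Q)}^2 .$$

*(b) Let $\varphi(y,t)$ be Borel, with $\varphi(y,0)=0$, and $\lambda(y)$-Lipschitz in $t$. Then*
$$\mathbb E\sup_{v\in\mathcal V}\Big(|\mathcal E[\varphi(\cdot,v)]|-\delta\|v\|^2_{L^2(Q)}\Big)\le\delta\|\lambda\|^2_{L^2(Q)} .$$

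**Remark 2.** Apply (a) to a multiple of $t^m$ with a smooth cutoff, and use homogeneity. For each integer $m\ge2$, every $p$-dimensional space of bounded scalar functions then has a positive cubature rule with $O_{m,\delta}(p)$ nodes such that
$$\Big|\sum_jw_jv(y_j)^m-\int v^m\Big|\le\delta\,\|v\|_\infty^{m-2}\|v\|_{L^2}^2\quad\text{for all }v\text{ in the space.}$$
The case $m=2$ is the theorem of Batson et al. (2012), with worse dependence on $\delta$. Exact integration can require order $p^m$ nodes.

### 3.2 Cubature to thinning

We start from a very fine design and repeatedly remove a fixed fraction of its points.

**Proposition 1.** *There is an absolute $\beta_0>0$ with the following property. Let $w_j>0$ and $T_j\in\mathbb R^{k\times p}$, $1\le j\le N$, satisfy $\sum_jw_j|T_jx|^2\le|x|^2$ for all $x$. Let $\psi_1,\dots,\psi_n$ be test functions, suppose that $np/N\le\beta_0$, and put $b=(np/N)^{1/11}$.*

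*Then there is a mean-zero random vector $\sigma\in[-1,1]^N$ which always has at least $N/30$ entries equal to $-1$ and always satisfies*
$$\Big|\sum_j\sigma_jw_j\psi_i(T_jx)\Big|\le b|x|^2\qquad(x\in\mathbb R^p,\ i\le n).\tag{3}$$
*Moreover, for all $\lambda_j$-Lipschitz functions $\varphi_j$ with $\varphi_j(0)=0$,*
$$\mathbb E\sup_x\Big(\Big|\sum_j\sigma_jw_j\varphi_j(T_jx)\Big|-b|x|^2\Big)\le b\sum_jw_j\lambda_j^2 .\tag{4}$$

Replacing $w_j$ by $(1+\sigma_j)w_j$ removes at least $N/30$ points. The errors of successive steps form a geometric series, which gives Theorem 2.

### 3.3 Thinning without a logarithm

Independent signs lose a logarithm in (3), because a few directions $x$ fluctuate too much. We locate these directions by maximizing the signed sum minus a penalty. A Gaussian comparison shows that the maximizer is large at only a few indices. Taylor expansion about the maximizer then gives (3) for all $x$, apart from a term carried by those indices. Averaging over several disjoint exceptional sets makes that term small.

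The weights may range over arbitrarily many scales. A telescoping decomposition of $x$ prevents the errors from accumulating across them. Appendix A gives the details.

## 4. Optimality and Further Discussion

**Proposition 2.**

*(i) Under Assumption 1, suppose $Ju_f=Jv_0$ for some $f\in\mathcal X$ and some $v_0$ in the interior of $K$ relative to $V$. Then Theorem 1(a) fails for every random design with $P<p$.*

*(ii) Let $\mathcal L=-\Delta$ and $f=0$, and let the trunk consist of $p\ge4$ smooth bumps with disjoint supports. Draw $P\le\frac18p\log p$ points independently from any distribution, with any weights. With probability at least $1-2p^{-1/2}$, some trunk function has zero collocation loss and positive exact loss.*

*(iii) Let $d=1$, $\mathcal Lu=-u''$ and $f=0$. For any design with $P$ points, there is a network $v$ with four $\mathrm{ReLU}^2$ units and zero boundary values such that $\|v\|_{2,\infty}\le3$, $\widehat L(0,v)=0$ and $L(0,v)=1/(P+1)$.*

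*Proof.* (i) Since $P<p$, some nonzero $h\in V$ satisfies $\nabla_zF(y_j,Ju_f(y_j))\cdot Jh(y_j)=0$ for all $j$, where $z$ denotes the jet variable. As $t\to0$,
$$\widehat L(f,v_0+th)=O(t^4),\qquad L(f,v_0+th)\ge\kappa^{-2}t^2\|h\|_{H^2}^2 .$$
Theorem 1(a) would force $\Delta_f=0$ almost surely. Then (2) with $v'=v_0$ gives $\widehat L\ge(1-\varepsilon)L$ on $K$, a contradiction.

(ii) At least $p/2$ supports have probability at most $2/p$. Each of these is missed with probability at least $e^{-4P/p}\ge p^{-1/2}$. The events of being missed are pairwise negatively correlated. By Chebyshev's inequality, none of them occurs with probability at most $2p^{-1/2}$.

(iii) Choose a closed interval of length $1/(2P+2)$ in $(0,1)$ containing no design point. Let $v$ be the $C^1$ quadratic spline supported there with $v''=1,-2,1$ on its three thirds. ∎

Part (i) shows that the order $p$ is optimal for each equation separately. By (ii), the points must in general be dependent. By (iii), if the trunk is trained on the same points, empirical minimizers can have loss of order $1/P$ even when the best loss is zero. This is a statistical reason to fix the trunk, in addition to the approximation-theoretic reason for keeping it simple given by Yang (2024).

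## 5. Generalization error

Let the branch be a ReLU network with $L_B\ge1$ hidden layers. Let $N_B\ge2$ bound its numbers of parameters and of neurons. Let $\Theta$ be a nonempty set of parameters for which $\mathcal G(f;\theta)\in K$ for all $f\in\mathcal X$.

**Proposition 3.** *The class $\{f\mapsto L(f,\mathcal G(f;\theta)):\theta\in\Theta\}$ has pseudo-dimension at most $CN_BL_B\log N_B$.*

The depth and width of the trunk do not enter this bound.

**Theorem 3.** *Suppose Assumption 1 holds, $M\ge2$ and $\varepsilon\in(0,1)$. Use the design of Theorem 1 with accuracy $\varepsilon/10$, so that $P\le C\varepsilon^{-d-11}p$. If $\theta_S\in\Theta$ is measurable and $L_S(\theta_S)\le\inf_\Theta L_S+\varepsilon_{\rm opt}$, then*
$$\mathbb EL_D(\theta_S)\le(1+\varepsilon)\inf_{\theta\in\Theta}L_D(\theta)+C\,\frac{N_BL_B\log N_B\,\log M}{\varepsilon^2M}+2\varepsilon_{\rm opt}.$$
*Furthermore, $\mathbb E\int\|\mathcal G(f;\theta_S)-u_f\|_{H^2}^2\,d\mu$ is at most $\kappa^2$ times the right side.*

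Compared with (1), the term in $P$ has been absorbed into the factor $1+\varepsilon$, and the rate in $M$ has been squared up to logarithms.

## 6. Conclusion

For stable polynomial PDEs with regular solutions, the collocation cost of a DeepONet with a fixed trunk is of the order of the number of trunk functions. Nonlinearity and the size of the branch do not change this order.

Three questions remain. The design is sampled from convex sets that we do not know how to handle in polynomial time. The factor $\varepsilon^{-d-11}$ has not been optimized, and the constant grows quickly with $d$. Finally, the proof uses smoothness of $F$, so it does not cover Bellman or Isaacs operators.

## Appendix A. Proof of Collocation Error

### A.1 Preliminaries

We use three published Gaussian inequalities.

**(G1)** (Royen, 2014.) Closed, convex, origin-symmetric sets satisfy $\gamma(\mathcal A\cap\mathcal A')\ge\gamma(\mathcal A)\gamma(\mathcal A')$.

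**(G2)** (Talagrand, 1996.) If $G\sim\gamma$ and $\mathcal C$ is closed, then $\mathbb E\operatorname{dist}(G,\mathcal C)^2\le2\log(1/\gamma(\mathcal C))$. This is the transport inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$, with $\nu$ equal to $\gamma$ conditioned on $\mathcal C$.

**(G3)** (Sudakov–Fernique; Adler and Taylor, 2007, Theorem 2.2.3.) If Gaussian vectors $X,Y$ have the same mean vector and $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max X_a\le\mathbb E\max Y_a$.

Throughout, $\xi_j$ denote independent symmetric random variables in $[-1,1]$, and $G_j$ denote independent standard Gaussian vectors in $\mathbb R^k$.

**Lemma 1.** *Let $\varphi_j:\mathbb R^k\to\mathbb R$ be $\lambda_j$-Lipschitz with $\varphi_j(0)=0$. Let $U_j$ be linear maps from a Euclidean space $Z$ to $\mathbb R^k$, and let $\pi:Z\to\mathbb R$ be continuous. Then*
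$$\mathbb E\sup_c\Big[\sum_j\xi_j\varphi_j(U_jc)-\pi(c)\Big]\le\mathbb E\sup_c\Big[2\sum_j\lambda_j\langle G_j,U_jc\rangle-\pi(c)\Big].\tag{5}$$
*In particular, for $b>0$,*
$$\mathbb E\sup_c\Big(\Big|\sum_j\xi_j\varphi_j(U_jc)\Big|-b|c|^2\Big)\le\frac2b\sum_j\lambda_j^2\|U_j\|_F^2 .\tag{6}$$

*Proof.* The left supremum in (5) is convex in $\xi$. By Jensen's inequality, its mean does not decrease if we replace the $\xi_j$ by uniform signs, and then by $\sqrt{\pi/2}$ times standard Gaussians. Now apply (G3) on increasing finite subsets of a countable dense subset of $Z$.

For (6), the supremum is at most the sum of the two one-sided suprema, since both are nonnegative. By (5), each has mean at most $b^{-1}\mathbb E|\sum_j\lambda_jU_j^\top G_j|^2$. ∎

**Lemma 2.** *Let $N\ge1800$, and let $\mathcal A\subset\mathbb R^N$ be closed, convex and symmetric with $\gamma(\mathcal A)\ge e^{-N/16}$. There is a symmetric random vector $\chi\in\{-1,0,1\}^N\cap4\mathcal A$ with at least $N/15$ entries equal to $-1$. It satisfies $\mathbb E\Phi(\chi)\le8\,\mathbb E\Phi(s)$ for every convex $\Phi\ge0$, where $s$ is uniform on $\{-1,1\}^N$.*

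*Proof.* Let $g$ be independent of $s$, with law $\gamma$ conditioned on $\mathcal A$, and put $X=g+s/4$. Let $s'$ be a conditionally independent copy of $s$ given $X$. The pair $(s,s')$ is exchangeable, and $g'=X-s'/4$ lies in $\mathcal A$ almost surely. Hence
$$\chi^0:=(s-s')/2=2(g'-g)$$
is symmetric and lies in $4\mathcal A$. Since $s$ and $-s'$ are uniform, $\mathbb E\Phi(\chi^0)\le\mathbb E\Phi(s)$ for convex $\Phi$.

Since $\mathbb Eg=0$, the mutual information satisfies
$$I(s;X)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid s)\,\|\,\gamma\big)=\log\frac1{\gamma(\mathcal A)}+\frac N{32}\le\frac{3N}{32}.$$
Put $m_j=\mathbb E[s_j\mid X]$. Pinsker's inequality and independence of the $s_j$ give
$$\tfrac12\sum_j\mathbb Em_j^2\le\sum_jI(s_j;X)\le I(s;X).$$
Therefore $\mathbb E|\chi^0|^2=\frac12\sum_j(1-\mathbb Em_j^2)\ge13N/32$. As $|\chi^0|^2\le N$, we have $|\chi^0|^2\ge N/5$ with probability at least $1/4$.

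Also $\mathbb E(\sum_j\chi_j^0)^2\le N$, so $|\sum_j\chi^0_j|>N/15$ has probability at most $225/N\le1/8$. Let $\chi$ be $\chi^0$ conditioned on the symmetric event
$$|\chi^0|^2\ge N/5,\qquad\Big|\sum_j\chi_j^0\Big|\le N/15 .$$
This event has probability at least $1/8$, and on it at least $N/15$ entries equal $-1$. ∎

### A.2 Proof of Proposition 1

#### A.2.1 Expansion about a maximizer

**Lemma 3.** *Let $I$ be finite, $\tau>0$ and $\eta\in(0,1)$. For $j\in I$, let $\varphi_j\in C^3(\mathbb R^k)$ satisfy $\varphi_j(0)=0$, $\nabla\varphi_j(0)=0$ and*
$$|\nabla\varphi_j|\le\tau,\qquad\|\nabla^2\varphi_j\|\le1,\qquad\|\nabla^3\varphi_j\|\le2/\tau .$$
*Let $U=(U_j)_{j\in I}:Z\to(\mathbb R^k)^I$ be linear, with $Z$ finite-dimensional. Let $\|\cdot\|$ be either a norm on $Z$ or identically zero, and put*
$$\mathcal C=\{g:\ 2\langle g,Uc\rangle\le\|c\|\text{ for all }c\in Z\}.$$
*Then there is a random set $B\subset I$, determined by $\xi$, such that*
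$$\Big|\sum_{j\in I}\xi_j\varphi_j(U_jc)\Big|\le2\eta|Uc|^2+\sum_{j\in B}|U_jc|^2+2\tau\|c\|\qquad(c\in Z),\tag{7}$$
*and $\mathbb E|B|\le8\eta^{-4}\,\mathbb E\operatorname{dist}(G,\mathcal C)^2$, where $G=(G_j)_{j\in I}$.*

*Proof.* Put $h(c)=\sum_j\xi_j\varphi_j(U_jc)-\eta|Uc|^2$. This is a function of $Uc$ which tends to $-\infty$ as $|Uc|\to\infty$. Hence $h-\tau\|\cdot\|$ has a maximizer $c^\circ$ in both cases.

Maximality gives $h(c^\circ+c)-h(c^\circ)\le\tau\|c\|$ for all $c$. Replacing $c$ by $-tc$ and letting $t\downarrow0$ gives $-\nabla h(c^\circ)\cdot c\le\tau\|c\|$. Add these two inequalities. With $z=Uc$ and $z^\circ=Uc^\circ$, Taylor's formula turns the result into
$$\sum_j\xi_j\int_0^1(1-t)\nabla^2\varphi_j(z_j^\circ+tz_j)[z_j,z_j]\,dt\le\eta|z|^2+2\tau\|c\| .$$
If $z_j^\circ$ is replaced by $0$, the integral becomes $\varphi_j(z_j)$. This replacement changes it by at most $\min\{1,|z_j^\circ|/\tau\}\,|z_j|^2$. So (7) holds without the absolute value for
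$$B_+=\{j:|z_j^\circ|>\eta\tau\}.$$

It remains to count $B_+$. Since $h(c^\circ)-\tau\|c^\circ\|\ge0$,
$$\frac\eta2\,\eta^2\tau^2|B_+|\le\frac\eta2|z^\circ|^2\le W:=\sup_c\Big[\sum_j\xi_j\varphi_j(U_jc)-\frac\eta2|Uc|^2-\tau\|c\|\Big].$$
For every $g\in\mathcal C$,
$$2\tau\langle G,Uc\rangle-\frac\eta2|Uc|^2-\tau\|c\|\le2\tau\langle G-g,Uc\rangle-\frac\eta2|Uc|^2\le\frac{2\tau^2}\eta|G-g|^2 .$$
Thus (5) gives $\mathbb EW\le2\tau^2\eta^{-1}\mathbb E\operatorname{dist}(G,\mathcal C)^2$. Hence $|B_+|$ is bounded by a random variable with mean at most $4\eta^{-4}\mathbb E\operatorname{dist}(G,\mathcal C)^2$.

The same argument for $-\xi$ gives a set $B_-$, and (7) holds for $B_+\cup B_-$. Take $B$ to be the first set of smallest cardinality for which (7) holds. This choice is measurable. ∎

#### A.2.2 Separating the scales of the weights

Assume the hypotheses of Proposition 1, and set
$$\eta=(np/N)^{1/10},\qquad A_j=\sqrt{w_j}\,T_j,\qquad\omega=60p/N,\qquad S_1=\{j:\|A_j\|_F^2\le\omega\}.$$
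We have $\sum_jA_j^\top A_j\preceq\mathrm{Id}$, so $\sum_j\|A_j\|_F^2\le p$ and $S_1$ omits at most $N/60$ indices. By the choice of $\beta_0$, we may take $\eta$ below any absolute constant. In particular $\omega\le60\eta^{10}\le\eta^4/8$ and $N\ge1800$.

For $\ell\in\mathbb Z$ put $\tau_\ell=2^{-\ell}$ and
$$I_\ell=\{j\in S_1:\tau_\ell/2<\sqrt{w_j}\le\tau_\ell\},\qquad H_\ell=\mathrm{Id}+\sum_{\ell'\ge\ell}\ \sum_{j\in I_{\ell'}}A_j^\top A_j .$$
Then $\mathrm{Id}\preceq H_\ell\preceq2\,\mathrm{Id}$. For $j\in I_\ell$ let $\Gamma_j=H_\ell^{-1}A_j^\top$, so that $\|\Gamma_j\|_F\le\|A_j\|_F$. For $c\in(\mathbb R^k)^{S_1}$ write $\Gamma c=\sum_j\Gamma_jc_j$ and $|c|_1=\sum_j|c_j|$.

**Lemma 4.** *Every $x\in\mathbb R^p$ has decompositions $x=\Gamma c^\ell+\rho^\ell$, one for each $\ell$, such that*
$$|A_j\rho^\ell|\le\eta\tau_\ell\quad(j\in I_\ell),\qquad\sum_\ell\Big(\sum_{j\in I_\ell}|A_j\rho^\ell|^2+\eta\tau_\ell|c^\ell|_1\Big)\le2|x|^2 .\tag{8}$$

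*Proof.* Let $c^\ell$ minimize
$$\langle H_\ell(x-\Gamma c),x-\Gamma c\rangle+2\eta\tau_\ell|c|_1,$$
and let $m_\ell\in[0,2|x|^2]$ be the minimum. Optimality in $c_j$ gives $|\Gamma_j^\top H_\ell\rho^\ell|\le\eta\tau_\ell$. For $j\in I_\ell$ we have $\Gamma_j^\top H_\ell=A_j$, which proves the first claim.

Using $c^\ell$ as a competitor at level $\ell+1$ gives
$$m_\ell-m_{\ell+1}\ge\sum_{j\in I_\ell}|A_j\rho^\ell|^2+\eta\tau_\ell|c^\ell|_1 .$$
Sum over $\ell$. ∎

Each residual $\rho^\ell$ in this proof is unique, by strict convexity. For $j\in I_\ell$ define
$$e_j(x)=|A_jx|^2+|A_j\rho^\ell|^2,\qquad\text{so that}\qquad\sum_{j\in S_1}e_j(x)\le3|x|^2 .\tag{9}$$

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. For every fixed $S\subset S_1$ there is a random $B\subset S$ with $\mathbb E|B|\le128\eta^2N$ such that*
$$\Big|\sum_{j\in S}\xi_jw_j\psi_i(T_jx)\Big|\le C_1\Big(\eta|x|^2+\sum_{j\in B}e_j(x)\Big)\qquad(x\in\mathbb R^p,\ i\le n).\tag{10}$$

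*Proof.* For each test function $\psi$ we find a set of mean size at most $128\eta^{-8}p$. The union of the $n$ sets then works, because $n\eta^{-8}p=\eta^2N$.

*Quadratic $\psi$.* Here $w_j\psi(T_jx)=\psi(A_jx)$. Fix a smooth compactly supported function $\zeta$ on $\mathbb R$ that equals $1$ near $0$. For a small absolute $c_0>0$, the function $c_0\psi(z)\zeta(|z|^2)$ satisfies the hypotheses of Lemma 3 with $\tau=1$.

Apply that lemma with $I=S$, $U_j=A_j$ and the zero seminorm. Then $\mathcal C$ is the orthogonal complement of the range of $U$, so $\mathbb E\operatorname{dist}(G,\mathcal C)^2\le p$. Inequality (7) gives
$$c_0\Big|\sum_{j\in S}\xi_j\psi(A_jx)\Big|\le2\eta|x|^2+\sum_{j\in B}|A_jx|^2$$
for small $x$, and hence for all $x$ by homogeneity.

*Flat $\psi$.* For $j\in I_\ell$, the function $\varphi_j(z)=w_j\psi(z/\sqrt{w_j})$ satisfies the hypotheses of Lemma 3 with $\tau=\tau_\ell$. Apply the lemma for each $\ell$ with
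$$I=S\cap I_\ell,\qquad U_j=A_j\Gamma,\qquad\|c\|=\eta^2|c|_1,$$
and let $B$ be the union of the resulting sets. The corresponding convex set is
$$\mathcal C_\ell=\bigcap_{i\in S_1}\Big\{g:\Big|\sum_{j\in S\cap I_\ell}\Gamma_i^\top A_j^\top g_j\Big|\le\frac{\eta^2}2\Big\}.$$
Under $\gamma$, the vector in the $i$-th constraint has second moment
$$\nu_{i\ell}=\sum_{j\in S\cap I_\ell}\|A_j\Gamma_i\|_F^2,\qquad\text{and}\qquad\sum_\ell\nu_{i\ell}\le\|A_i\|_F^2\le\eta^4/8 .$$
Markov's inequality and (G1) give
$$\gamma(\mathcal C_\ell)\ge\prod_i(1-4\eta^{-4}\nu_{i\ell})\ge\exp\Big(-8\eta^{-4}\sum_i\nu_{i\ell}\Big).$$
By (G2), $\sum_\ell\mathbb E\operatorname{dist}(G,\mathcal C_\ell)^2\le16\eta^{-4}p$. Hence $\mathbb E|B|\le128\eta^{-8}p$.

Given $x$, put $z_j=A_j\Gamma c^\ell=A_jx-A_j\rho^\ell$ for $j\in I_\ell$. Every point of the segment from $z_j$ to $A_jx$ has squared norm at most $2e_j(x)$. Sum (7) over $\ell$ with $c=c^\ell$, and use (8) and (9). This gives
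$$\Big|\sum_{j\in S}\xi_j\varphi_j(z_j)\Big|\le12\eta|x|^2+2\sum_{j\in B}e_j(x)+4\eta|x|^2 .$$
Flatness gives $|\nabla\varphi_j(z)|\le|z|^2/\tau_\ell$. Together with the first part of (8), this yields
$$|\varphi_j(A_jx)-\varphi_j(z_j)|\le2\eta\,e_j(x).$$
These errors sum to at most $6\eta|x|^2$. Since $\varphi_j(A_jx)=w_j\psi(T_jx)$, (10) follows. ∎

#### A.2.3 Removing the exceptional indices

*Proof of Proposition 1.* Put $a=2\sqrt{\log(1/\eta)}$. A standard Gaussian variable lies outside $[-a,a]$ with probability at most $\eta^2$. For $B\subset S\subset S_1$, let $\mathcal A(S,B)$ be the set of $g\in\mathbb R^N$ for which (10) holds with $\xi=g/a$. This set is closed, convex and symmetric.

Fix $S$, and condition a standard Gaussian vector $g$ on $[-a,a]^N$. By Lemma 5 and Markov's inequality, with probability at least $1/2$ it lies in $\mathcal A(S,B)$ for some $B$ with $|B|\le256\eta^2N$. There are at most $\exp(C\eta^2\log(1/\eta)N)$ such sets. The cube has measure at least $(1-\eta^2)^N$, and $\eta^2N\ge1$. Hence some *deterministic* set $B(S)\subset S$ satisfies
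$$|B(S)|\le256\eta^2N,\qquad\gamma\big(\mathcal A(S,B(S))\big)\ge\exp\big(-C\eta^2\log(1/\eta)N\big).$$

Let $q=\lceil1/\eta\rceil$. For $m=1,\dots,q$ define $B_m=B(S_m)$ and $S_{m+1}=S_m\setminus B_m$. By (G1), for small $\eta$ the set $\mathcal A=\bigcap_{m\le q}\mathcal A(S_m,B_m)$ satisfies
$$\gamma(\mathcal A)\ge\exp(-C\eta\log(1/\eta)N)\ge e^{-N/16}.$$

Put $\vartheta_j=q^{-1}\#\{m\le q:j\in S_m\}$. The sets $B_m$ are disjoint, and $e_j$ does not depend on $m$. Averaging the $q$ defining inequalities and using (9) gives
$$\Big|\sum_j\vartheta_jg_jw_j\psi_i(T_jx)\Big|\le C_1a\Big(\eta+\frac3q\Big)|x|^2\le4C_1a\eta|x|^2\qquad(g\in\mathcal A).$$
Moreover, $\vartheta_j=1$ for all but $N/60+512\eta N\le N/30$ indices.

Take $\chi\in4\mathcal A$ from Lemma 2 and set $\sigma_j=\vartheta_j\chi_j$. Then $\sigma$ has mean zero and at least $N/15-N/30=N/30$ entries equal to $-1$. Inequality (3) holds because $16C_1a\eta\le\eta^{10/11}=b$ for small $\eta$.

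The supremum in (4) is a nonnegative convex function of $\chi$, and $\vartheta_j=0$ outside $S_1$. By Lemma 2 and (6), its mean is at most
$$\frac{16}b\sum_{j\in S_1}w_j^2\lambda_j^2\|T_j\|_F^2\le\frac{16\omega}b\sum_jw_j\lambda_j^2 .$$
Finally, $16\omega/b\le960\,b^{10}\le b$. ∎

### A.3 Proof of Theorem 2

The maps in $\mathcal V$ that vanish almost everywhere do so outside one common null set, which we discard. If $\mathcal V$ is then zero, one uniform point suffices. Otherwise, decreasing $p$ if necessary, write $v(y)=T(y)x$ with $x\in\mathbb R^p$ and $\|v\|_{L^2}=|x|$. Put $\Lambda=\sup_y\|T(y)\|_F<\infty$. Include $|\cdot|^2$ among the test functions, which at most doubles $n$.

*Initial design.* Partition $Q$ into finitely many Borel cells of measure at most $h_0$, on each of which $T$ oscillates by at most $h_0$. In each cell of positive measure draw an independent uniform point, weighted by the measure of the cell. This design is unbiased.

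Test functions satisfy $|\nabla\psi(t)|\le2|t|$, so
$$|\mathcal E[\psi(Tx)]|\le2|Q|\Lambda h_0|x|^2 .$$
Symmetrization with uniform signs $s_j$, followed by (6), gives
$$\begin{aligned}\mathbb E\sup_x\Big(|\mathcal E[\varphi(\cdot,Tx)]|-\frac\delta2|x|^2\Big)&\le2\,\mathbb E\sup_x\Big(\Big|\sum_js_jw_j\varphi(y_j,T(y_j)x)\Big|-\frac\delta4|x|^2\Big)\\&\le\frac{16\Lambda^2h_0}\delta\|\lambda\|_{L^2}^2 .\end{aligned}$$
For small $h_0$, both (a) and (b) therefore hold with $\delta/2$. Let $N_0$ be the number of points.

*Thinning.* Put
$$N_t=(29/30)^tN_0,\qquad N_*=C_2n\delta^{-11}p,\qquad b_t=(np/N_{t+1})^{1/11}.$$
We run one stage for each $t\ge0$ with $N_t>N_*$. The $b_t$ form a geometric sequence. So, for a large absolute $C_2$, these stages satisfy $\sum_tb_t\le\delta/4$ and $np/N_{t+1}\le\beta_0$.

At the start of stage $t$ we maintain two properties: there are at most $N_t$ points, and (a) holds with constant $\delta/2+2\sum_{t'<t}b_{t'}\le\delta$. In particular,
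$$\sum_jw_j|T(y_j)x|^2\le2|x|^2 .$$
If there are at most $N_{t+1}$ points, do nothing. Otherwise apply Proposition 1 with the Euclidean norm $\sqrt2|x|$, replace $w_j$ by $(1+\sigma_j)w_j$, and delete the points of zero weight. At most $N_{t+1}$ points remain. By (3), the constant in (a) grows by at most $2b_t$.

The construction is measurable in the initial points. Indeed, the residuals in Lemma 4 are continuous in the data for fixed index sets, and each set $B(S)$ is chosen from a finite list. Since $\mathbb E\sigma=0$, the design remains unbiased.

The final design has at most $N_*$ points and satisfies (a). The supremum in (b) is at most its initial counterpart plus the sum of the suprema in (4) over the stages. By (4) and unbiasedness, stage $t$ contributes in mean at most
$$b_t\,\mathbb E\sum_jw_j\lambda(y_j)^2=b_t\|\lambda\|_{L^2}^2 .$$
This proves (b). ∎

### A.4 Proof of Theorem 1

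Let $\delta=c\varepsilon$, where $c=c(d,r,R,\kappa)>0$ is fixed below. Choose a smooth compactly supported $\zeta$ on $\mathbb R^k$ that equals $1$ for $|t|\le2R$. As test functions take small fixed multiples of $t^\alpha$ for $|\alpha|=2$, and of $t^\alpha\zeta(t)$ for $3\le|\alpha|\le2r$.

Split $\Omega$ into $\lceil1/\delta\rceil^d$ equal cubes. On each cube apply Theorem 2 to the jets of $V+\operatorname{span}\{1\}$, and take the union of the designs. It is unbiased, has at most $C\delta^{-d-11}p$ points, and involves none of $F$, $\mathcal X$ and $K$. Theorem 2(a) for $|\cdot|^2$ gives
$$\sum_jw_j\le2,\qquad\sum_jw_j|Jh(y_j)|^2\le2\|h\|_{H^2}^2\quad(h\in V).\tag{11}$$

*The main term.* Fix $f\in\mathcal X$ and write
$$\Psi(y,t)=\big|F(y,Ju_f(y)+t)-F(y,Ju_f(y))\big|^2=\sum_{2\le|\alpha|\le2r}c_\alpha(y)\,t^\alpha .$$
By Assumption 1(i) and (ii), the $c_\alpha$ are bounded by $C$ and are $C$-Lipschitz.

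Let $h\in V$ with $\|h\|_{2,\infty}\le2R$. Freezing the $c_\alpha$ at the centre of each cube changes $\Psi(y,Jh(y))$ by at most $C\delta|Jh(y)|^2$. Bound this change using (11), and apply Theorem 2(a) to the frozen polynomial on each cube. Summing over the cubes gives
$$|\mathcal E[\Psi(\cdot,Jh)]|\le C\delta\|h\|_{H^2}^2 .\tag{12}$$

*The cross term.* Fix $v_0\in K$ and put $e=J(v_0-u_f)$, so that $|e|\le2R$. For $|t|\le2R$ define
$$\varphi(y,t)=\Psi(y,t+e(y))-\Psi(y,t)-\Psi(y,e(y)).$$
Then $\varphi(y,0)=0$. The Hessian of $\Psi$ in $t$ is bounded for $|t|\le4R$, so $\varphi(y,\cdot)$ is $C|e(y)|$-Lipschitz. Extend it to $\mathbb R^k$ by composing with the projection onto the ball of radius $2R$.

For $v\in K$ and $h=v-v_0$ we have, pointwise,
$$|\mathcal Lv-f|^2-|\mathcal Lv_0-f|^2=\Psi(\cdot,Jh)+\varphi(\cdot,Jh).$$
Hence, by (12),
$$\big|(\widehat L-L)(f,v)-(\widehat L-L)(f,v_0)\big|\le C\delta\|h\|_{H^2}^2+|\mathcal E[\varphi(\cdot,Jh)]| .\tag{13}$$

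*Proof of (a).* Let $v_0$ minimize $L(f,\cdot)$ on $K$. Stability gives
$$\|e\|_{L^2}^2\le\kappa^2L(f,v_0),\qquad\|h\|_{H^2}^2\le4\kappa^2L(f,v).$$
Sum Theorem 2(b) over the cubes. This gives a random variable $Y\ge0$, the same for all $v$, such that
$$|\mathcal E[\varphi(\cdot,Jh)]|\le\delta\|h\|_{H^2}^2+Y,\qquad\mathbb EY\le C\delta\|e\|_{L^2}^2 .$$
So the right side of (13) is at most $C\delta L(f,v)+Y$. Apply this to $v$ and to $v'$. For small $c$ we obtain $\Delta_f\le2Y$ and $2\mathbb EY\le\varepsilon L(f,v_0)$.

*Proof of (b).* Let $v_0\in K$ be arbitrary and put $E=\|v_0-u_f\|_{2,\infty}$. Then
$$|\varphi(\cdot,Jh)|\le CE|Jh|\le\delta|Jh|^2+CE^2/\delta,\qquad\|h\|_{H^2}^2\le2\kappa^2L(f,v)+2E^2 .$$
By (11), the right side of (13) is at most $C\delta L(f,v)+CE^2/\delta$. Apply this to $v$ and to $v'$, decrease $c$ if necessary, and minimize over $v_0$. ∎

## Appendix B. Proofs of Generalization Error

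We use two published results.

**(S1)** (Anthony and Bartlett, 1999, Theorem 8.3.) If $m'\ge N$, then $m'$ polynomials of degree at most $q$ in $N$ variables realize at most $2(2em'q/N)^N$ patterns of positive and nonpositive values.

**(S2)** (Li et al., 2001.) Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $D\ge1$, and let $\alpha,\nu,\beta\in(0,1)$. Suppose that
$$M\ge C\alpha^{-2}\nu^{-1}\big(D\log(e/\nu)+\log(1/\beta)\big).$$
Then, with probability at least $1-\beta$, the mean $\mu_Mg$ over $M$ independent samples satisfies
$$|\mu g-\mu_Mg|\le\alpha(\nu+\mu g+\mu_Mg)\qquad\text{for all }g\in\mathcal F.$$

*Proof of Proposition 3.* We count sign patterns layer by layer, as in Bartlett et al. (2019). Suppose $f_1,\dots,f_m$ are shattered with thresholds $t_1,\dots,t_m$, where $m\ge N_B$.

Fix the activation patterns of the earlier layers on these inputs. The preactivations of the next layer are then at most $mN_B$ polynomials in $\theta$ of degree at most $L_B$. For each input, $L(f_i,\cdot)$ is a polynomial of degree at most $2r$ in the $p$ branch outputs. So once all activation patterns are fixed, $L(f_i,\mathcal G(f_i;\theta))-t_i$ is a polynomial in $\theta$ of degree at most $2r(L_B+1)$.

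Applying (S1) a total of $L_B+1$ times gives
$$2^m\le\Big[2\big(4erm(L_B+1)\big)^{N_B}\Big]^{L_B+1}.$$
Since $L_B\le N_B$, it follows that $m\le CN_BL_B\log N_B$. ∎

*Proof of Theorem 3.* Put $\alpha=\varepsilon/10$ and
$$L_M(\theta)=\frac1M\sum_iL(f_i,\mathcal G(f_i;\theta)).$$
Fix $\theta\in\Theta$. Average (2) over the inputs, with $v=\mathcal G(f_i;\theta_S)$ and $v'=\mathcal G(f_i;\theta)$. This gives
$$(1-\alpha)L_M(\theta_S)\le(1+\alpha)L_M(\theta)+\frac1M\sum_i\Delta_{f_i}+\varepsilon_{\rm opt}.$$
The quantity $\Delta_f$ is jointly measurable in $f$ and the design, since (2) need only be checked on a countable dense subset of $K$. By independence and Theorem 1(a), $\mathbb E\Delta_{f_i}\le\alpha L_D(\theta)$. Hence
$$(1-\alpha)\,\mathbb EL_M(\theta_S)\le(1+2\alpha)\inf_\Theta L_D+\varepsilon_{\rm opt}.\tag{14}$$

By Assumption 1, the losses $L(f,v)$ are bounded by $C$. Let $D=CN_BL_B\log N_B$ be the bound in Proposition 3. Apply (S2) to the normalized loss class with
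$$\beta=1/M,\qquad\nu=\frac{CD\log M}{\alpha^2M}.$$
Taking expectations gives
$$(1-\alpha)\,\mathbb EL_D(\theta_S)\le(1+\alpha)\,\mathbb EL_M(\theta_S)+\frac{CD\log M}{\alpha^2M}.\tag{15}$$
If $\nu\ge1$, then (15) holds by boundedness alone.

Combine (14) and (15), and use
$$\frac{(1+\alpha)(1+2\alpha)}{(1-\alpha)^2}\le1+\varepsilon,\qquad\frac{1+\alpha}{(1-\alpha)^2}\le2 .$$
This proves the bound on $L_D$. The $H^2$ bound follows from Assumption 1(iv). ∎

## References

- R. Adler, J. Taylor (2007). *Random Fields and Geometry*. Springer.
- M. Anthony, P. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- M. Barrault, Y. Maday, N. C. Nguyen, A. Patera (2004). An 'empirical interpolation' method. *C. R. Math.* 339.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
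- J. Batson, D. Spielman, N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- X. Chen, E. Price (2019). Active regression via linear-sample sparsification. *COLT*.
- A. Cohen, G. Migliorati (2017). Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3.
- T. De Ryck, S. Mishra (2022). Generic bounds on the approximation error for physics-informed (and) operator learning. arXiv:2205.11393.
- M. Dolbeault, A. Cohen (2022). Optimal pointwise sampling for $L^2$ approximation. *J. Complexity* 68.
- H. Eivazi, H. Wessels (2026). Physics-informed reduced-order operator learning for hyperelasticity in continuum micromechanics. arXiv:2605.07738.
- A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li, C. Musco (2024). Agnostic active learning of single index models with linear sample complexity. *COLT*; arXiv:2405.09312.
- A. Giannopoulos (1997). On some vector balancing problems. *Studia Math.* 122.
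- E. Gluskin (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.* 64.
- A. Jambulapati, J. Lee, Y. Liu, A. Sidford (2024). Sparsifying generalized linear models. *STOC*.
- Y. Li, P. Long, A. Srinivasan (2001). Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62.
- *Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$* (2026). arXiv:2612.13781.
- J. Linghu, Y. Wang (2026). Residual-Christoffel sampling for random feature collocation of linear PDEs. arXiv:2607.13382.
- L. Lu, P. Jin, G. Pang, Z. Zhang, G. Karniadakis (2021). Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3.
- L. Lu et al. (2022). A comprehensive and fair comparison of two neural operators (with practical extensions) based on FAIR data. *Comput. Methods Appl. Mech. Engrg.* 393.
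- Y. Qiu, W. Dahmen, P. Chen (2026). Variationally correct physics-informed operator learning for nonlinear partial differential equations. arXiv:2611.21469.
- V. Reis, T. Rothvoss (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.
- V. Reis, T. Rothvoss (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- R. van Handel (2018). Chaining, interpolation, and convexity. *J. Eur. Math. Soc.* 20.
- S. Wang, H. Wang, P. Perdikaris (2021). Learning the solution operator of parametric partial differential equations with physics-informed DeepONets. *Sci. Adv.* 7.
- Y. Yang (2024). DeepONet for solving nonlinear partial differential equations with physics-informed training. arXiv:2410.04344.
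- Y. Yang, Z. Zhang, W. Zhu, W. Liao, H. Liu (2026). Generalization guarantees for multi-input neural operator learning in Sobolev spaces. arXiv:2606.17419.
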